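# A Short Proof of the Fast-Rate Error Bound for Quantized Dynamical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the fast-rate error bound of Metakalard, Lauer, Colin and Gilson (2026) for quantized models learned from a $\beta$-mixing trajectory. The proof consists of a one-line moment estimate and one induction on a sum of weights capped at 1. It calls on no concentration inequality or decoupling lemma, and it leaves no implicit inequality to solve for the risk. It also lowers the coefficient of the linear term from 4 to its optimal value 1. The slow-rate bound of the same authors follows as a corollary.

**Keywords:** System identification, statistical learning theory, mixing processes, fast rates.

## 1. Introduction

This paper is concerned with statistical guarantees for system identification, where a model is estimated from a single trajectory and stored with finite precision. Metakalard et al. (2026) bound the risk $L(f)$ of all models with $p$ parameters of $B$ bits in terms of their empirical risk on $\mu'$ points spaced $a$ steps apart. For a loss in $[0,M]$, their main theorem states that, with probability at least $1-\delta$, every model satisfies

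$$
L(f)\le \hat L_n^{\rm spaced}(f)+\sqrt{\frac{2MA}{\mu'}\,\hat L_n^{\rm spaced}(f)}+\frac{4MA}{\mu'},\tag{1}
$$

where $A=Bp\ln2+\ln(1/\delta'')$ and $\delta''=\delta-(\mu'-1)\beta(a)>0$. (Remark 1 explains two corrections needed in the printed statement.) We derive this bound directly from the definition of the mixing coefficient.

### 1.1 Related Work

Two lines of work bear on the proof.

- **Reduction to independent data.** The usual method replaces separated observations with an independent sample through the decoupling lemma of Yu (1994). Metakalard et al. (2026) then apply Bernstein's inequality and a union bound, solve a quadratic equation for the deviation, bound the variance by the risk, and solve a second quadratic inequality. The shortest existing route we know combines Yu's lemma with the Occam bound for finite-precision models in McAllester (2013, Sect. 2). That bound is proved from the relative Chernoff inequality (Angluin and Valiant, 1979) and a union bound, followed by solving for the risk. This route gives (1) with 2 in place of 4, a form also used by Tolstikhin and Seldin (2013).

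- **Sequential arguments.** Mixtures of products of weights with mean at most 1 are standard in PAC-Bayesian analysis and sequential testing (McAllester, 2013; Ramdas et al., 2023). Wang and Ramdas (2023) use truncated means of nonnegative supermartingales. For dependent data, Abélès et al. (2024) obtain slow-rate bounds from online learning with delays, under an almost sure condition on the conditional expected losses.

Several of our ingredients are classical. Exponential weights and the chord bound on the exponential come from Chernoff (1952) and Hoeffding (1963). Replacing one observation at a time is also how Yu's lemma is proved. For independent data, the improved constant below is implicit in the classical Chernoff bound.

### 1.2 Contributions

The proposed proof shortens both of the reductions above.

- **One induction.** Capping the sum of the weights at 1 makes the definition of $\beta(a)$ directly applicable to it. A single recursion then does the work of the decoupling lemma, the tail bound for independent sums and the union bound.
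- **No inversion.** Each weight is tuned to the empirical risk at which its model would violate the final bound. The bound then appears as the first three terms of an exponential series, so there is no rate function to estimate and no quadratic inequality to solve.
- **Optimal linear term.** The coefficient 4 in (1) becomes 1, with the same hypotheses, square-root term and mixing penalty.

### 1.3 Paper Organization

Section 2 fixes the setting, and Sect. 3 contains the theorem with its entire proof. Section 4 recovers the slow-rate bound, Sect. 5 illustrates the constants, and Sect. 6 concludes. The main proof does not use the appendices.

## 2. Learning Framework

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a stationary process, observed for $1\le t\le n$. For a model $f$ and $z=(x,y)$, write $\ell_f(z)=\ell(y,f(x))$ for the loss, which is assumed measurable. The risk and the empirical risk are

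$$
L(f)=\mathbb E\,\ell_f(Z_1),\qquad \hat L_n(f)=\frac1n\sum_{t=1}^n\ell_f(Z_t).
$$

**Hypothesis 1.** The loss takes values in $[0,M]$, with $M>0$.

For the squared loss with outputs and predictions in $[-r,r]$, one can take $M=4r^2$.

**Hypothesis 2.** Each model of the class $\mathcal F$ is specified by $p$ parameters of $B$ bits. In particular, $\operatorname{Card}\mathcal F\le2^{Bp}$.

The mixing coefficient $\beta(a)$ is the total variation distance $\sup_E|P(E)-Q(E)|$ between the joint law $P$ of $\big((Z_s)_{s\le t},(Z_s)_{s\ge t+a}\big)$ and the product $Q$ of its two marginals (Bradley, 2005). Let $U$ be a function of the first sequence, $V$ a function of the second, and $V'$ a copy of $V$ independent of $U$. For every measurable $g$ with values in $[0,1]$,

$$
\mathbb E\,g(U,V)\le\mathbb E\,g(U,V')+\beta(a).\tag{2}
$$

This is the definition applied to the sets $\{g>u\}$ and integrated over $u\in[0,1]$.

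**Remark 1.** We read the theorem of Metakalard et al. (2026) in the form that their proof supports. First, their displayed statement omits the parentheses around $Bp\ln2+\ln(1/\delta'')$. Inequality (1) is the last display of their Appendix C. Second, the formula they print for $\beta$ is that of the $\alpha$-mixing coefficient, whereas the lemma of Yu that they invoke concerns the standard coefficient defined above. Appendix B shows that the statement is false if either correction is left out.

## 3. Fast Rate Bounds

Fix a spacing $a\in\{1,\dots,n\}$ and set

$$
\mu'=\lfloor n/a\rfloor,\qquad V_k=Z_{1+(k-1)a},\qquad \hat L_n^{\rm spaced}(f)=\frac1{\mu'}\sum_{k=1}^{\mu'}\ell_f(V_k).
$$

The following result implies (1).

**Theorem 1 (Fast-rate bound).** *Under Hypotheses 1 and 2, let $\delta\in(0,1)$ satisfy $\delta''=\delta-(\mu'-1)\beta(a)>0$, and let $A=Bp\ln2+\ln(1/\delta'')$. With probability at least $1-\delta$,*

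$$
\forall f\in\mathcal F,\quad L(f)\le \hat L_n^{\rm spaced}(f)+\sqrt{\frac{2MA}{\mu'}\,\hat L_n^{\rm spaced}(f)}+\frac{MA}{\mu'}.\tag{3}
$$

**Proof.** Rescale the loss so that $M=1$, and let $c=A/\mu'>0$. Models with $L(f)\le c$ always satisfy (3), so we remove them from $\mathcal F$.

*Weights.* For each remaining $f$, define $q=q_f>0$ by $L(f)=q+\sqrt{2cq}+c$. The right-hand side increases with $q$, so $f$ violates (3) exactly when $\hat L_n^{\rm spaced}(f)<q$. With $s=s_f=\sqrt{2c/q}$, we have

$$
L(f)=q+sq+c=q\,(1+s+s^2/2)\le q\,e^{s}.
$$

By convexity, $e^{-sx}\le1-x+xe^{-s}$ on $[0,1]$. Hence

$$
\mathbb E\,e^{-s\ell_f(V_1)}\le1-L(f)+L(f)e^{-s}\le1-L(f)+q=1-sq-c\le e^{-sq-c}.
$$

In other words, the weight $h_f=\exp\big(c+s_f(q_f-\ell_f)\big)$ has mean at most 1.

*Induction.* Let

$$
W_k=e^{-A}\sum_{f\in\mathcal F}\ \prod_{j=1}^k h_f(V_j),\qquad\text{so that}\qquad \mathbb E\,W_1\le2^{Bp}e^{-A}=\delta''.
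$$

For $k\ge2$, let $W_k'$ be $W_k$ with $V_k$ replaced by an independent copy. Given $V_1,\dots,V_{k-1}$, the mean of $W_k'$ is at most $W_{k-1}$, so the mean of $\min(1,W_k')$ is at most $\min(1,W_{k-1})$. By (2),

$$
\mathbb E\min(1,W_k)\le\mathbb E\min(1,W_k')+\beta(a)\le\mathbb E\min(1,W_{k-1})+\beta(a).
$$

If $f$ violates (3), its term in $W_{\mu'}$ is $\exp\big(\mu's_f(q_f-\hat L_n^{\rm spaced}(f))\big)>1$. Therefore

$$
\mathbb P\{(3)\text{ fails}\}\le\mathbb E\min(1,W_{\mu'})\le\delta''+(\mu'-1)\beta(a)=\delta.\qquad\blacksquare
$$

**Remark 2.** The numbers $q_f$ and $s_f$ depend on the unknown risk but not on the sample. They serve only in the analysis, and the learner never has to compute them.

## 4. Error Bounds from Blocks

The proof never uses the variance of the loss, so it applies unchanged to averages over blocks. This gives bounds in terms of the full empirical risk, as shown in Appendix A.

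**Corollary 2.** *Under Hypotheses 1 and 2, let $n=2a\mu$ with $\mu$ an integer, and let $\delta\in(0,1)$ satisfy $\delta'=\delta-2(\mu-1)\beta(a)>0$. Set $A'=(Bp+1)\ln2+\ln(1/\delta')$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies both*

$$
L(f)\le\hat L_n(f)+\sqrt{\frac{2MA'}{\mu}\,\hat L_n(f)}+\frac{MA'}{\mu}\tag{4}
$$

*and*

$$
L(f)\le\hat L_n(f)+M\sqrt{\frac{2A'}{\mu}}.\tag{5}
$$

Inequality (5) is the slow-rate theorem of Metakalard et al. (2026, Sect. 4), with the same constants.

## 5. Examples

### 5.1 Rare errors

The coefficient 1 in (3) cannot be replaced by any $\gamma<1$. Take independent data, $M=a=Bp=1$, and a model whose loss is Bernoulli with mean $L\in(0,1)$. Let $\delta=(1-L)^n/2$. The empirical risk vanishes with probability $2\delta$, so the modified bound would force

$$
L\le\gamma\Big(\ln\frac1{1-L}+\frac{\ln4}{n}\Big).
$$

This is false once $L$ is chosen small and then $n$ large.

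### 5.2 Switched system identification

The switched system of Metakalard et al. (2026, Sect. 6.2) has $M=36$, $Bp=384$, $\mu'=3809$ and $\delta''=0.01$. Thus $MA/\mu'\approx2.56$. Theorem 1 removes three times this amount from their reported confidence term, which falls from $10.41$ to about $2.73$.

## 6. Conclusions

The fast-rate bound for quantized dynamical models follows from the inequality $1+s+s^2/2\le e^s$ and one induction on a capped sum of weights. The argument gives the optimal linear coefficient and covers spaced points and blocks alike. Extending it to unbounded losses would require a substitute for the moment estimate only, since the induction uses just the nonnegativity and the means of the weights.

## Appendix A. Proof of Corollary 2

Cut the sample into $2\mu$ consecutive blocks of length $a$. The odd blocks have a common law, and (2) applies to each of them and the odd blocks before it. The average loss of $f$ over a block lies in $[0,M]$ and has mean $L(f)$. These are the only properties of $V_k$ and $\ell_f$ used in the proof of Theorem 1, and they also hold for the even blocks.

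Apply that proof to each family with confidence parameter $\delta/2$. Since $\delta/2-(\mu-1)\beta(a)=\delta'/2$, the quantity $A$ becomes $A'$. With probability at least $1-\delta$, the bound then holds for both the odd and the even empirical risks. The smaller of the two is at most $\hat L_n(f)$, which gives (4).

For (5), take $M=1$ and $b=\sqrt{2A'/\mu}$. If $\hat L_n(f)\ge1-b$, then (5) follows from $L(f)\le1$. Otherwise $\sqrt{\hat L_n(f)}\le\sqrt{1-b}\le1-b/2$, and (4) gives

$$
L(f)-\hat L_n(f)\le b(1-b/2)+b^2/2=b.\qquad\blacksquare
$$

## Appendix B. Necessity of the Corrections in Remark 1

### B.1 The parentheses

Take independent data with $Y_t=3$, $\mathbb P(X_t=-3)=3/4$ and $\mathbb P(X_t=3)=1/4$. Use the squared loss and the class $\{x\mapsto\pm x\}$, so that $M=36$ and $Bp=1$. Let $a=1$, $n=4$ and $\delta=10^{-3}$.

The model $x\mapsto x$ has risk 27, and its empirical risk vanishes with probability $1/256>\delta$. On that event, the bound without parentheses equals $(4\cdot36\ln2+\ln1000)/4<26.7$, so it is violated.

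### B.2 The mixing coefficient

Let $\alpha(a)=\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$, over $E\in\sigma(Z_t:t\le0)$ and $E'\in\sigma(Z_t:t\ge a)$. We show that (1) can fail with $\alpha$ in place of $\beta$.

*Constants.* Write $b_x$ for the Bernoulli law of mean $x$. Let $u=1/4$, $v=u-d$ and $c=3d^2/2$. As $d\to0$, we have $\mathrm{KL}(b_v\|b_u)\sim8d^2/3$, while $\sqrt{2cv}\le\sqrt3\,d/2$. We can therefore fix $d>0$ such that

$$
\mathrm{KL}(b_v\|b_u)<2c\qquad\text{and}\qquad v+\sqrt{2cv}+4c<u.\tag{6}
$$

The function $\kappa(\theta)=\mathbb E_{b_v}(b_v/b_u)^\theta$ has value 1 and derivative $\mathrm{KL}(b_v\|b_u)$ at 0. Fix $\theta\in(0,1]$ with $1\le\kappa(\theta)<e^{2\theta c}$. Set

$$
B=\lceil cn/\ln2\rceil,\qquad\varepsilon=2^{-B},\qquad\eta=\varepsilon^\theta\kappa(\theta)^{n/2}.
$$

Both $\varepsilon$ and $\eta$ decay exponentially in $n$.

*Process.* Let $D=(D_j)_{j\in\mathbb Z}$ be i.i.d. with law $b_\varepsilon$. Given $D$, draw independent variables $\xi_t$, with law $b_v$ if $D_j=1$ for some $j\in(t-n,t]$ and law $b_u$ otherwise. Let $(X_t)$ consist of $2^B$ independent copies of $(\xi_t)$, and let $Y_t=0$. This process is stationary and finitely dependent. The models are the $2^B$ coordinate maps, the loss is the squared loss, $M=p=a=1$, and $\delta=1/2$.

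*Dependence.* We claim that $n\alpha(1)\to0$. Let $g$ and $h$ be functions of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge1}$, respectively, with unit second moments. Put $G=\mathbb E[g\mid D]$ and $H=\mathbb E[h\mid D]$, and write $\operatorname{Var}_j$ for the variance over $D_j$ alone. Then

$$
|\operatorname{Cov}(g,h)|=|\operatorname{Cov}(G,H)|\le\sum_j\sqrt{\mathbb E\operatorname{Var}_jG\cdot\mathbb E\operatorname{Var}_jH}.
$$

The equality follows from conditional independence. The inequality is the Efron–Stein argument: expand $G$ and $H$ in martingale differences along an enumeration of the $D_j$, then apply the Cauchy–Schwarz and Jensen inequalities to each term.

Each expected variance is at most 1, and only the $n-1$ indices $j$ for which $[j,j+n-1]$ meets both half-lines contribute. For such a $j$, one half-line, say that of $g$, contains at most $n/2$ points of this interval.

Fix the other coordinates of $D$, and let $\mathbb E_0,\mathbb E_1$ be the expectations on that half-line given $D_j=0,1$. Their likelihood ratio $\Lambda$ is a product of at most $n/2$ independent factors $b_v/b_u$. The Cauchy–Schwarz inequality and the bound $x/(1+x)\le x^\theta$ give

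$$
\varepsilon(\mathbb E_1g)^2\le\mathbb E_0[(1+\varepsilon\Lambda)g^2]\ \mathbb E_1\frac{\varepsilon\Lambda}{1+\varepsilon\Lambda}\le\eta\,(\mathbb E_0g^2+\varepsilon\,\mathbb E_1g^2).
$$

Consequently,

$$
\operatorname{Var}_jG=\varepsilon(1-\varepsilon)(\mathbb E_1g-\mathbb E_0g)^2\le2(\eta+\varepsilon)\big[(1-\varepsilon)\mathbb E_0g^2+\varepsilon\,\mathbb E_1g^2\big].
$$

The bracket has mean 1, so the maximal correlation between the past and the future of $(\xi_t)$ is at most $n\sqrt{2(\eta+\varepsilon)}$.

For independent pairs $(U_i,V_i)$, the maximal correlation between $(U_i)_i$ and $(V_i)_i$ is the supremum of the maximal correlations of the pairs (the Csáki–Fischer theorem; see Bradley, 2005, Theorem 5.1). The same bound thus holds for $(X_t)$. Applying it to indicators proves the claim.

*Failure of the bound.* By the claim, $\delta''\to1/2$ and $A/n\to c$. Since $n\varepsilon\to0$, the common risk of the models tends to $u$. With probability at least $1-1/e$, some copy has $D_1=1$. On that event, the first such copy has $n$ independent losses of law $b_v$, so its empirical risk tends to $v$ in probability. By (6), inequality (1) then fails with probability at least $1-1/e-o(1)$, which exceeds $\delta$ for large $n$. $\blacksquare$
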